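# Nonparametric Maximum Likelihood Is Not Efficient for Interval-Censored Multistate Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression analysis of disease progression from periodic examinations relies on the nonparametric maximum likelihood estimator (NPMLE). Current theory states that this estimator attains the semiparametric efficiency bound and that its profile likelihood has the usual quadratic expansion. We show that both conclusions fail in the progressive three-state model with staggered entry, at a fixed smooth truth with nonsingular information. The NPMLE is strictly less concentrated than the efficient normal law, and its profile likelihood is strictly flatter than the efficient information predicts. This happens for a regression coefficient at almost every pair of baseline intensity levels, with or without a shared random effect. The cause is the signed area enclosed by the errors of the two baseline estimators, which acts on the likelihood as a transition that skips the intermediate state. A smoothed one-step estimator does attain the bound.

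## 1. Introduction

Alzheimer's disease is usually described as a passage from normal cognition, through mild cognitive impairment, to dementia. Cohort studies record the state only at clinic visits, so both transition times are interval-censored. A central aim is to learn how genetic, clinical and imaging covariates act on each transition while leaving the baseline intensities unspecified.

The standard tool is the NPMLE. For a single interval-censored event, the baseline estimator converges at rate $n^{1/3}$, yet the regression estimator is efficient (Huang, 1996; Zeng, Mao and Lin, 2016), and the profile likelihood behaves like a parametric likelihood (Murphy and van der Vaart, 2000). Gu, Zeng, Heiss and Lin (2024) extended the method to multistate models with random effects. Their Theorem 2 states that the NPMLE is again asymptotically normal and efficient. Qi, Kang and Gu (2026) added imaging covariates and a score test whose analysis rests on the profile likelihood expansion. Related estimators are studied by Boruvka and Cook (2016) and Gomon and Putter (2024).

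We show that the single-event theory does not survive the addition of a second, consecutive transition. We identify a score that describes skipping the intermediate state. Whenever the efficient influence function is correlated with this score, the NPMLE is inefficient and the profile likelihood expansion is false. We then prove that this correlation is generically present, and that another estimator attains the bound.

To our knowledge, this failure has not been noticed before. It differs from examples in which the NPMLE is inconsistent (Maathuis and Wellner, 2008) or no estimator can attain the information bound (Ritov and Bickel, 1990). Three ingredients are borrowed. The effect of small, fast oscillations on a noncommutative differential equation through their signed area is basic to rough path theory (Lyons, 1998). Perturbing a monotone estimator by a function of itself goes back to Huang (1996). Bounding concentration by a coupling follows Chatterjee (2019).

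## 2. Motivation

The probability of moving from state 1 to state 3 between two visits depends on the order in which the two cumulative intensities grow. If they are perturbed by $u=(u_1,u_2)$, the second-order change in this probability contains the signed area
$$v(t)=\int_{(0,t]}u_1(r-)\,du_2(r).\tag{1}$$
The usual efficiency argument needs second-order terms to be of the order of the squared error. The area is not. If $u$ travels around a circle of radius $\epsilon$ at a small fixed speed, both cumulative intensities remain increasing, but $v$ has order $\epsilon$.

The error of the NPMLE makes about $n^{1/3}$ loops, each of area about $n^{-2/3}$. With random signs, these areas would add up to order $n^{-1/2}$, the scale on which efficiency is decided. This count is only a heuristic. Our proofs instead show that the NPMLE can change its area by order $n^{-1/2}$ at a bounded cost in log-likelihood.

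## 3. Methods

### 3.1. Model setup

For $e=1,2$, the transition from state $e$ to state $e+1$ has intensity
$$h_e(t)\,w_e,\qquad w_e=\exp(\gamma_e^TX+b),\qquad b\sim N(0,\sigma^2).$$
The covariate vector $X$ has fixed dimension and may include imaging scores. Put $\theta=(\gamma_1,\gamma_2,\sigma^2)$ and $H_e(t)=\int_0^th_e$. A subscript 0 marks true values. All results also hold when $\sigma^2\ge0$ is known, which includes the Markov model; one deletes that coordinate from the proofs.

### 3.2. Intermittent observation and likelihood

A subject is seen at times $0\le T_0<\dots<T_Q\le\tau$ in states $S_0,\dots,S_Q$, where $Q\ge1$ is fixed. Write $Z=(X,S_0,T_0,\dots,T_Q)$ and $O=(Z,S_1,\dots,S_Q)$.

Let $\mathcal H$ consist of pairs $H=(H_1,H_2)$ of nondecreasing right-continuous functions on $[0,\tau]$ with $H_e(0)=0$ and $H_e(\tau)\le M$. Given $X$ and $b$, the upper triangular transition matrix is determined by
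$$P_{ee}(s,t)=e^{-w_e\{H_e(t)-H_e(s)\}},\qquad P_{13}(s,t)=\int_{(s,t]}\{1-P_{11}(s,r-)\}\,d_rP_{22}(r,t),\tag{2}$$
and unit row sums. The likelihood given $Z$ is
$$p_{\theta,H}(O)=E_b\prod_{q=1}^QP_{S_{q-1}S_q}(T_{q-1},T_q).$$
For continuous $H$, (2) is the product integral. For step functions, it is the latent Poisson likelihood maximized by the EM algorithms of Gu et al. (2024) and Qi et al. (2026).

### 3.3. Nonparametric maximum likelihood estimation

For $n$ independent subjects, let $\Lambda_n(p)=\sum_i\log(p/p_0)(O_i)$. Let $\mathcal H_n\subset\mathcal H$ be the step functions that jump only at the pooled visit times. The NPMLE $(\hat\theta,\hat H)$ is any measurable maximizer of $\Lambda_n(p_{\theta,H})$ over $\Theta\times\mathcal H_n$, and $\hat p$ is its likelihood. The profile log-likelihood is $\mathrm{pl}_n(\theta)=\max_{H\in\mathcal H_n}\Lambda_n(p_{\theta,H})$.

The bound $M$ may be arbitrarily large. A consistent maximizer computed without it is also a maximizer in our sense, with probability tending to one.

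### 3.4. Efficient score and skip score

Let $\dot\ell[a,u]$ be the score of the path $(\theta_0+\lambda a,H_0+\lambda u)$, and write $a=(a_1,a_2,a_\sigma)$. The efficient score $\tilde\ell$ is the score for $\theta$ minus its projection on the closure of $\{\dot\ell[0,u]\}$. The efficient information is $\tilde I=E(\tilde\ell\tilde\ell^T)$.

For $t\in(T_{q-1},T_q]$, define at the true parameter
$$B(t)=\frac{1(S_{q-1}=1)\{1(S_q=3)-1(S_q=2)\}}{p_0}\,E_b\Big[w_1w_2P_{11}(T_{q-1},t)P_{22}(t,T_q)\prod_{q'\ne q}P_{S_{q'-1}S_{q'}}(T_{q'-1},T_{q'})\Big],$$
and set $B(t)=0$ for $t\notin(T_0,T_Q]$. We call $B(t)$ the skip score. It corresponds to sending a small fraction of the subjects who leave state 1 at time $t$, proportional to $w_2$, directly to state 3. The model contains no such transition. Put
$$\omega(t)=E\{\tilde\ell\,B(t)\},\qquad 0<t<\tau.$$

### 3.5. A smoothed one-step estimator

Let $\mu$ be Lebesgue measure on $[0,\tau]$ plus unit masses at $0$ and $\tau$. Compute the NPMLE from the first $m=\lceil n^{19/20}\rceil$ subjects, and call its Euclidean part $\bar\theta$. Let $\bar H$ be the $L_2(\mu)$ projection of its baseline part on the functions that vanish at 0 and whose second derivative is Lipschitz with constant $\log n$.

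Write $\bar\ell$ and $\bar E$ for the score and expectation at $(\bar\theta,\bar H)$. Let $(\check a,\check u)$ maximize
$$\sum_{i>m}\big\{2\bar\ell[a,u](O_i)-\bar E(\bar\ell[a,u]^2\mid Z_i)\big\},$$
where $u(0)=0$ and $u$ is constant on each of $\lceil n^{1/2}\rceil$ equal subintervals of $(0,\tau]$. Scores in such directions are defined by (3) below. Set $\check\theta=\bar\theta+\check a$.

## 4. Asymptotic theory

Conditions 1–3 are listed in Section S.1. They require positive continuous baseline intensities, bounded covariates, and separated visits that fill $[0,\tau]$. Identifiability, consistency and nonsingularity of $\tilde I$ are proved from them.

Our main result bounds the concentration of the NPMLE.

**Theorem 1.** *Assume Conditions 1–3, and let $\xi$ satisfy $\xi^T\tilde I^{-1}\omega(t)\ne0$ for some $t\in(0,\tau)$. There is a constant $V_*>\xi^T\tilde I^{-1}\xi$ such that, for every $x>0$,*
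$$\limsup_{n\to\infty}\ \sup_{y\in\mathbb R}\ \Pr\big\{|n^{1/2}\xi^T(\hat\theta-\theta_0)-y|\le x\big\}\le\Pr\{|N(0,V_*)|\le x\}.$$

Thus $n^{1/2}(\hat\theta-\theta_0)$ does not converge to $N(0,\tilde I^{-1})$, even along a subsequence or after a deterministic recentering. A Wald interval for $\xi^T\theta_0$ centered at the NPMLE and based on a consistent estimator of $\tilde I$ undercovers at every nominal level.

The next theorem concerns the profile likelihood.

**Theorem 2.** *Assume Conditions 1–3, and let $a^T\omega(t)\ne0$ for some $t\in(0,\tau)$. There is a constant $I_*<a^T\tilde Ia$ such that, for every $z\in\mathbb R$,*
$$2\{\mathrm{pl}_n(\hat\theta)-\mathrm{pl}_n(\hat\theta+n^{-1/2}za)\}\le I_*z^2+o_p(1).$$

The expansion of Murphy and van der Vaart (2000) would make the left side converge to $z^2a^T\tilde Ia$, so it fails here. This is the expansion invoked in Step 1 of the proof of Theorem 2 of Qi et al. (2026). Our conditions allow the imaging coefficients to be zero, as under their null hypothesis.

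The hypotheses of Theorems 1 and 2 hold generically.

**Theorem 3.** *Assume Conditions 1–3, and replace $H_0$ by $(\rho_1H_{10},\rho_2H_{20})$, enlarging $M$ if necessary. For all $(\rho_1,\rho_2)$ in an open subset of $(0,\infty)^2$ with Lebesgue-null complement, the hypothesis of Theorem 1 holds with $\xi^T\theta$ equal to some coordinate of $\gamma_2$.*

Finally, the loss of efficiency can be avoided.

**Theorem 4.** *Assume Conditions 1–3, and let $H_0$ be three times continuously differentiable. Then $n^{1/2}(\check\theta-\theta_0)\to N(0,\tilde I^{-1})$ in distribution.*

The main difficulty is that the likelihood is not concave and no local limit law for $\hat H$ is available. Lemma 6 replaces such a law: a prescribed bump appears in $\hat H-H_0$ at order $n^{1/3}$ locations. At these locations, changing the jump sizes of $\hat H_1$ changes the area to first order but the maximized likelihood only to second order. This gives Theorem 2. A coupling then shows that the flatter profile makes $\hat\theta$ too sensitive to the data, which gives Theorem 1.

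## 5. Discussion

For consecutive transitions, an $n^{1/3}$ rate for the baselines does not imply the no-bias condition. The area (1) must also be controlled, and smoothing does this.

We have not found the limit law of $\hat\theta$ or the size of the loss. The simulations of Gu et al. (2024) show nearly nominal coverage, so the loss may be small in their setting. We also do not determine the limit of their outer-product variance estimator, or the null distribution of the test of Qi et al. (2026). Theorem 2 shows that these need an argument other than the standard expansion.

Our design differs from theirs in allowing staggered entry. Both papers place the first visit at zero, separate successive visits, and let visit times fill $[0,\tau]$. These three requirements cannot hold together, because no visit could then fall just after zero. We keep the last two. Designs with a common entry time are not covered by our proofs.

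## S. Theoretical proofs

### S.1. Conditions

**Condition 1.** The true $\theta_0$ is interior to a compact set $\Theta$ on which $\sigma^2>0$. Each $H_{e0}$ has a positive continuous derivative on $[0,\tau]$, and $H_{e0}(\tau)<M$.

**Condition 2.** The variables $X$, $S_0$, $b$ and $(T_0,\dots,T_Q)$ are independent, and $S_0$ has support $\{1,2\}$. The support of $X$ is bounded, lies in no affine hyperplane, and contains a segment on which neither $\gamma_{10}^Tx$ nor $\gamma_{20}^Tx$ is constant.

**Condition 3.** Successive visits are at least $\eta>0$ apart. For $q\ne q'$, $(T_q,T_{q'})$ has a bounded $\mu\otimes\mu$-density. The sum of the $\mu$-densities of the $T_q$ is bounded away from zero. If $f(T_0)=\dots=f(T_Q)$ almost surely, then $f$ is constant $\mu$-almost everywhere.

For example, Condition 3 holds if $Q=1$, $\eta<\tau/2$, and the law of $(T_0,T_1)$ is proportional to $\mu\otimes\mu$ on $\{(s,t):t-s\ge\eta\}$. The conditions make $p_0$ bounded away from zero on the finitely many feasible state sequences.

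We write $\mathbb P$, $\mathbb P_n$ and $\mathbb G_n$ for the true law, empirical measure and empirical process. The inner product and norm of $L_2(\mathbb P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{\mathbb P}$. The norms of $L_2(\mu)$ and $L_1(\mu)$ are $\|\cdot\|$ and $\|\cdot\|_1$. Constants $c,C>0$ may change from line to line, and "with high probability" means with probability tending to one. Put $\epsilon=n^{-1/3}$. For $H\in\mathcal H$, put $u=H-H_0$, define $v$ by (1), and let
$$\mathcal N_K=\{(\theta,H):|\theta-\theta_0|+\|u\|\le K\epsilon\}.$$

Call a uniformly bounded class *small* if its $L_2$ bracketing entropy at scale $\delta$ is at most $C/\delta$. We use two published facts.

**(F1)** Bounded monotone functions form a small class. Small classes are Donsker and are preserved by Lipschitz operations and by multiplication by a fixed bounded function. If all members satisfy $\|f\|_{\mathbb P}\le\delta$ and $\|f\|_\infty\le\delta'$, then $E\sup|\mathbb G_nf|\lesssim\delta^{1/2}+\delta'/(\delta n^{1/2})$ (van der Vaart and Wellner, 1996, Theorem 2.7.5 and Lemma 3.4.2).

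**(F2)** Suppose a class of densities has Hellinger bracketing entropy $O(1/\delta)$. Then, with high probability, all members at Hellinger distance at least $C\epsilon$ from the truth have $\Lambda_n\le-c/\epsilon$ (Wong and Shen, 1995, Theorem 1).

### S.2. Lemmas

**Lemma 1.** *For $H\in\mathcal H$, $s<t$ and $k=1,2$,*
$$\int_{(s,t]}\{|u(r-)|^k+|u(r)|^k\}\,d(H_1+H_2)(r)\lesssim|u(s)|^{k+1}+|u(t)|^{k+1}+\int_s^t|u|^k\,dr.$$
*Moreover, $\|v\|_{TV}\lesssim\|u\|$ and $\|u\|_\infty\lesssim\|u\|^{2/3}$.*

*Proof.* The function $\Psi_k(u)=(u_1+u_2)(|u|^k+|u_1+u_2|^k)$ is continuously differentiable, and $\frac23|u|^k\le\partial_e\Psi_k\le C|u|^k$ for $e=1,2$. Apply the chain rule along $u$, filling jumps with straight segments. The $dH_0$ part is $O(\int|u|^k)$. The $dH$ part dominates a multiple of the left side, since the mean of $|u|^k$ on a segment is at least a constant times its endpoint values. This proves the inequality, and the case $k=1$ gives the bound on $v$.

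If $|u_e(r)|=x$, monotonicity gives $|u_e|\ge x/2$ on an interval on one side of $r$. That interval has length $cx$ or reaches an atom of $\mu$. Hence $\|u\|^2\gtrsim x^3$. ∎

**Lemma 2.** *There are uniformly bounded functions $\ell_\theta$, $A_q$, $G(t)$ of $O$, with conditional mean zero given $Z$, such that*
$$\dot\ell[a,u]=a^T\ell_\theta+A[u]+\int_0^\tau G(t)^Tu(t)\,dt,\qquad A[u]=\sum_{q=0}^QA_q^Tu(T_q).\tag{3}$$
*Put $\dot\ell[a,u,v]=\dot\ell[a,u]+\int B\,dv$. Uniformly on $\Theta\times\mathcal H$,*
$$\frac{p_{\theta,H}}{p_0}-1=\dot\ell[\theta-\theta_0,u,v]+O\Big(|\theta-\theta_0|^2+\|u\|^2+\sum_q|u(T_q)|^2\Big).\tag{4}$$

*Proof.* Fix $w$ and $(s,t]$. Let $f_1(x)=1-e^{-w_1x}$, $f_2(y)=e^{-w_2y}$, $x(r)=H_1(r-)-H_1(s)$ and $y(r)=H_2(t)-H_2(r)$. Define $x_0,y_0$ in the same way from $H_0$. All arguments are nonnegative, so the Taylor constants below are polynomial in $w$.

We have $P_{13}=\int f_1(x)\,df_2(y)$. After an integration by parts whose boundary terms vanish, its change from $H_0$ to $H$ is
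$$\int\{f_1(x)-f_1(x_0)\}\,df_2(y)-\int\{f_2(y)-f_2(y_0)\}f_1'(x_0)\,dH_{10}.$$
Put $\varkappa=-f_1'(x_0)f_2'(y_0)$. By Taylor expansion and Lemma 1 with $k=2$, this equals
$$\int\varkappa(r)\{u_1(r-)-u_1(s)\}\,dH_2(r)+\int\varkappa(r)\{u_2(t)-u_2(r)\}\,dH_{10}(r)$$
up to $O(|u(s)|^2+|u(t)|^2+\|u\|^2)$. Substituting $dH_2=dH_{20}+du_2$ gives terms linear in $u$, together with $\int\varkappa\,dv-u_1(s)\int\varkappa\,du_2$. Integration by parts absorbs the last term into the remainder.

The expansions of $P_{11}$ and $P_{22}$ are immediate, and row sums give the other entries. Multiply over visit intervals; products of first-order terms fall into the remainder because $\|v\|_{TV}\lesssim\|u\|$. Write $b$ as $\sigma$ times a standard normal variable, integrate, expand in $\theta$, and divide by $p_0$. The coefficient of $dv$ is $B$. Each coefficient arises by replacing one transition matrix with a matrix having zero row sums, so it is conditionally centered. ∎

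We use (3) for all $u\in L_2(\mu)^2$ with $u(0)=0$, and we allow any $v$ of bounded variation in $\dot\ell[a,u,v]$. The function $B(\cdot)$ is bounded and uniformly Lipschitz between visits. Integration by parts therefore writes $\int B\,dv$ in the form (3), and gives $|\int B\,dv|\lesssim\|v\|_\infty$. Dominated convergence shows that $\omega$ is continuous on $(0,\tau)$.

**Lemma 3.**

*(i) For $e=1,2$, $\mathbb P\{1(S_0=e)\dot\ell[a,u]^2\}\gtrsim|a_e|^2+a_\sigma^2+\|u_e\|^2$. In particular, $\tilde I$ is nonsingular.*

*(ii) On $\Theta\times\mathcal H$, $\|p_{\theta,H}-p_0\|_{\mathbb P}\gtrsim|\theta-\theta_0|+\|u\|$.*

*(iii) For every $\xi$ there is a bounded $\psi$ with $E(\psi\mid Z)=0$ and $\langle\psi,\dot\ell[a,u,v]\rangle=\xi^Ta$ for all $a,u,v$.*

*Proof.* For $q\ge1$, let $D_q=1(S_q=S_0)$ and $\Delta_qf=f(T_q)-f(T_0)$. With $e=S_0$,
$$\pi_q:=E_{\theta,H}(D_q\mid Z)=F_\sigma(\gamma_e^TX+\log\Delta_qH_e),\qquad F_\sigma(y)=E\exp(-e^{y+b}).$$
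The function $F_\sigma$ is analytic, has negative derivative, and satisfies $1-F_\sigma(y)\sim e^{y+\sigma^2/2}$ as $y\to-\infty$. It is the survival function of a law with variance $\pi^2/6+\sigma^2$. With derivatives evaluated at the truth,
$$\dot\pi_q[a,u]:=E(D_q\dot\ell[a,u,v]\mid Z)=F'\{a_e^TX+\Delta_qu_e/\Delta_qH_{e0}\}+a_\sigma F''/2.$$
This does not involve $v$.

Suppose all $\dot\pi_q$ vanish on $\{S_0=e\}$. If $a_\sigma\ne0$, moving $X$ along the segment in Condition 2 shows that $F''/F'$ is affine on an interval, hence everywhere. Then $-F'$ is a normal density, contradicting the tail formula. So $a_\sigma=0$, and Conditions 2 and 3 give $a_e=0$ and $u_e=0$.

By Condition 3, the operator of the form $\sum_q\mathbb P\{1(S_0=e)\dot\pi_q^2\}$ is multiplication by a function bounded away from zero, plus a bounded-kernel integral operator and finite-rank terms. It is injective, so the Fredholm alternative makes it invertible. Jensen's inequality gives (i).

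Choose $(a^*,u^*)$ such that $\sum_q\langle\dot\pi_q[a^*,u^*],\dot\pi_q[a,u]\rangle=\xi^Ta$ for all $(a,u)$. The same operator structure shows that $u^*$ is bounded. Then $\psi=\sum_q\dot\pi_q[a^*,u^*](D_q-\pi_{q0})$ proves (iii).

Near the truth, (ii) follows from the invertibility above and Taylor expansion of $\pi_q$, using the supremum bound in Lemma 1. By Helly's selection theorem, it remains to show that the $\pi_q$ identify $(\theta,H)$. Equality with $\pi_{q0}$ along the segment gives $F_\sigma(\alpha y+\alpha')=F_{\sigma_0}(y)$ on an interval, hence for all $y$. The tail forces $\alpha=1$, and the variance forces $\sigma=\sigma_0$. Conditions 2 and 3 now identify $\gamma_e$ and $H_e$. ∎

For Lipschitz functions $\phi=(\phi_1,\phi_2)$ with $\phi_e(0)=0$, let $p^\lambda$ be the likelihood at the deformed parameter
$$(\theta+\lambda a,\ H_1+\lambda\phi_1\circ H_1,\ H_2+\lambda\phi_2\circ H_2),\tag{5}$$
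and let $\dot p$ be its derivative at $\lambda=0$. The deformation creates no new jump points.

**Lemma 4.**

*(i) For fixed $a$ and smooth $\phi$, the classes $\{p_{\theta,H}\}$ and $\{\dot p_{\theta,H}\}$ are small, and $|p-p_0|+|\dot p-\dot p_0|\lesssim|\theta-\theta_0|+\|u\|_\infty$.*

*(ii) While $\theta+\lambda a\in\Theta$ and $|\lambda|\max_e\|\phi_e'\|_\infty\le1/2$, the first three $\lambda$-derivatives of $p^\lambda$ are bounded in terms of $|a|$, $\|\phi_1\|_\infty$ and $\|\phi_2'\|_\infty$ only.*

*Proof.* For $0<y\le H_2(\tau)$, put $r_y=\inf\{r:H_2(r)\ge y\}$ and $\Gamma(y)=H_1(r_y-)$. For larger $y\le M$, put $\Gamma(y)=H_1(\tau)$. With $\Phi_e(x)=x+\lambda\phi_e(x)$, the deformed $P_{13}(s,t)$ is
$$\int_{H_2(s)}^{H_2(t)}\Big[1-e^{-w_1\{\Phi_1(\Gamma(y))-\Phi_1(H_1(s))\}}\Big]\,w_2e^{-w_2\{\Phi_2(H_2(t))-\Phi_2(y)\}}\,\Phi_2'(y)\,dy.$$
The exponents are nonpositive and $\phi_1'$ does not appear. Differentiation proves (ii).

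The formula also shows that $p$ and $\dot p$ are Lipschitz in $\theta$, in the values $H(T_q)$, and in $\Gamma\in L_1[0,M]$. Partition the parameters using a net for $\theta$, an $L_1$ net for the monotone function $\Gamma$, and $L_2(\mu)$ brackets for $H$. The infimum and supremum over each cell give the required brackets. Finally, both $|H_{20}(r_y)-y|$ and $|\Gamma(y)-H_{10}(r_y)|$ are at most $\|u\|_\infty$. Since $\Gamma_0$ is Lipschitz, $|\Gamma-\Gamma_0|\lesssim\|u\|_\infty$. ∎

**Lemma 5.** *For some fixed $K$, $(\hat\theta,\hat H)\in\mathcal N_K$ with high probability. For every fixed $K'$, uniformly on $\mathcal N_{K'}$,*
$$\Lambda_n(p_{\theta,H})=n\mathbb P_nA[u]-\frac n2\|\dot\ell[\theta-\theta_0,u,v]\|_{\mathbb P}^2+o_p(1/\epsilon).\tag{6}$$
*Furthermore,*
$$\|\dot\ell[a,u,v]\|_{\mathbb P}^2=\int u^TJu\,d\mu+\mathcal R(a,u,v),\tag{7}$$
*where the eigenvalues of $J(t)$ lie in $[c,C]$ for almost every $t\in(0,\tau)$, and $\mathcal R$ comes from a bilinear form bounded in the norm $|a|+\|u\|_1+\|v\|_{TV}$.*

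*Proof.* The largest spacing of the pooled visit times is $O_p(\log n/n)$. By Lemma 4, the element of $\mathcal H_n$ that agrees with $H_0$ at these times has $\Lambda_n\ge-O_p(\log n)$ at $\theta_0$. Apply (F2) to the densities $(p+p_0)/2$, which are bounded away from zero and satisfy $\Lambda_n\{(p+p_0)/2\}\ge\Lambda_n(p)/2$. Lemma 3(ii) gives the first claim.

On $\mathcal N_{K'}$, the function $p/p_0-1$ has $L_2$ norm $O(\epsilon)$ and supremum $O(\epsilon^{2/3})$. Hence $n\mathbb P\log(p/p_0)$ equals the quadratic term in (6), up to $o(1/\epsilon)$. The differences $\log(p/p_0)-\dot\ell[\theta-\theta_0,u,v]$ form a small class with $L_2$ norms $O(\epsilon^{5/3})$ and suprema $O(\epsilon^{4/3})$. By (F1), their contribution to $n^{1/2}\mathbb G_n$ is $O_p(\epsilon^{-2/3})$.

The terms of $\dot\ell$ other than $A[u]$ contribute $O_p(n^{1/2}\epsilon)=o_p(1/\epsilon)$. Indeed, $\int|\mathbb G_nG(t)|^2dt=O_p(1)$, and the functions $\epsilon^{-1}\int B\,dv$ lie in a small class. This proves (6).

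Define $J$ by $J\,d\mu=\sum_qE(A_qA_q^T;\,T_q\in dt)$. The bounds on $\mathcal R$ and the upper bound on $J$ follow from Condition 3. For the lower bound, apply Lemma 3(i) to $L_2$-normalized indicators of shrinking intervals, whose $L_1$ norms tend to zero. ∎

Fix a nonzero smooth function $\varphi$, supported in $[-1/2,1/2]$, with $|\varphi'|\le\min h_{20}/2$. Write $\hat u=\hat H-H_0$.

**Lemma 6.** *Let $\mathcal J\subset(0,\tau)$ be a nondegenerate compact interval and let $\delta\in(0,1)$. There are constants $R$ and $c_0>0$ such that, with high probability, $\mathcal J$ contains at least $c_0/\epsilon$ points $t_j$, spaced at least $2R\epsilon$ apart, for which*
$$\sup_{|x|\le3/4}\left|\frac{\hat u(t_j+R\epsilon x)}{R\epsilon}-(0,\varphi(x))\right|\le\delta.\tag{8}$$

*Proof.* We choose a large integer $R$, and then a large integer $L\ge R^3$. Unless indicated, constants depend on none of $R$, $L$ and $\delta$. Take a grid of $N\asymp1/(L\epsilon)$ sites in $\mathcal J$ with spacing $3L\epsilon$. At a site $t_j$, for $|x|\le L$, put
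$$U(x)=\hat u(t_j+\epsilon x)/\epsilon,\qquad U^*(x)=(0,R\varphi(x/R)),\qquad J_j(x)=J(t_j+\epsilon x).$$
Define $W$ by $W(0)=0$ and
$$W(x)-W(x')=\epsilon\sum_{i,q}A_q(O_i)\,1(t_j+\epsilon x'<T_{iq}\le t_j+\epsilon x),$$
and let $dW^*=dW-J_jU^*dx$. By (6) and (7), a window $(-l,l]$ contributes to the log-likelihood, apart from $\mathcal R$ and a term free of $U$,
$$\int U^TdW^*-\frac12\int(U-U^*)^TJ_j(U-U^*)\,dx.\tag{9}$$

*Step 1. Many sites have favorable noise.* Let $o_k$ be the oscillation of $W^*$ on $[k,k+1]$. Call the site good if
$$\sum_{k=-k'}^{k'-1}o_k^2\le C_0k'\qquad(k'=1,\dots,L).$$

Along any sequence of sites, pass to a subsequence on which $J_j$ converges weak-star. The bracketing central limit theorem for changing classes (van der Vaart and Wellner, 1996, Theorem 2.11.23) shows that $W$ converges to a continuous Gaussian process with independent increments, whose covariance density is the limit of $J_j$. To check this, note that the summands are centered, of size $O(\epsilon)$, and indexed by intervals. Two different visits of one subject contribute only $O(n\epsilon^4)=o(1)$ to the covariance. For the same reason, the limits at two distinct sites are independent.

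The unit-interval oscillations of the limit of $W$ are independent and have bounded fourth moments. By the Hájek–Rényi inequality, for a large $C_0$ they satisfy the displayed bounds with $C_0/2$ with probability at least $1/2$. Passing to $W^*$ is a Cameron–Martin shift of squared norm at most $CR^3$. By the Cauchy–Schwarz inequality, the probability of the same bounds for $W^*$ is at least $2\varrho:=e^{-CR^3}/4$. This number does not depend on $L$.

Take a continuous functional of $W^*$ with values in $[0,1]$ that equals 1 when the bounds hold with $C_0/2$, and 0 when the site is not good. Uniformly over sites, its mean is at least $2\varrho-o(1)$, and its covariances between distinct sites tend to zero. So at least $\varrho N$ sites are good with high probability.

Lemma 5 gives $\sum_j\int_{-L}^L|U|^2\le K^2/\epsilon\lesssim LN$. Hence at least $\varrho N/2$ good sites also satisfy $\int_{-L}^L|U|^2\le CL/\varrho$. Retain only these.

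*Step 2. Choice of a window.* Put $\beta(l)=|U(l)|+|U(-l)|$. If $\beta(l)\le R^{1/2}$ for some $l\in[R,L/2]$, choose such an $l$ within distance one of their infimum. Otherwise choose $l\in[L/2,L]$ with $\beta(l)^2\le C/\varrho$. Set $\beta=\beta(l)$ and $\mathcal E=R^3+\int_{-l}^l|U|^2$.

In the first case, $\int_{-l}^l|U|^2\ge R(l-R-1)/2$. In the second, $\mathcal E\ge RL/4$, and we may take $L$ so large that $\beta^3\le L$. In both cases,
$$l+\beta^3\lesssim\mathcal E/R.\tag{10}$$

*Step 3. Replacement.* At each visit time in the window except the last, replace $\hat H_e$ by
$$H_{e0}(t_j+\epsilon x)+\epsilon U_e^*(x),$$
truncated to lie between the values of $\hat H_e$ at the two ends of the window. The result belongs to $\mathcal H_n$. Call its rescaled error $\tilde U$.

The displayed function has slope bounded away from zero. So truncation acts only within distance $C\beta$ of $\pm l$, and changes the rescaled error by at most $\beta$. Visit spacings are $o(\epsilon)$ with high probability. Therefore
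$$\int_{-l}^l|\tilde U-U^*|^2\lesssim1+\beta^3\lesssim\mathcal E/R,\qquad\int_{-l}^l|\tilde U|^2\lesssim\mathcal E.\tag{11}$$

Let $V$ be $U$ or $\tilde U$, and let $m_k=1+\sup|V|$ over $[k,k+1]\cap[-l,l]$. By monotonicity, the variation of $V$ on this cell is $O(m_k)$. Also $m_k\lesssim1+|V(x')|+|V(x'')|$ for any $x',x''$ in the two adjacent cells; near the ends of the window, use $\pm l$ instead. Averaging over $x',x''$ gives $\sum_km_k^2\lesssim\mathcal E$. Integration by parts on each cell now yields
$$\Big|\int V^TdW^*\Big|\lesssim\sum_ko_km_k\lesssim(l\mathcal E)^{1/2}\lesssim\mathcal E/R^{1/2}.\tag{12}$$
The first inequality of Lemma 1 is invariant under our rescaling, so
$$\int|V|\,dx+\int|V(x-)|\,|dV(x)|\lesssim\beta^2+(l\mathcal E)^{1/2}\lesssim\mathcal E/R^{1/2}.\tag{13}$$

*Step 4. Comparison of likelihoods.* Make the replacement simultaneously at all retained sites where (8) fails. Since $L\ge R^3$, we have $\sum_j\mathcal E_j\lesssim1/\epsilon$. Thus the new parameter lies in $\mathcal N_{K'}$ with $K'$ free of $R$ and $L$. By (13), the changes of $u$ in $L_1$ and of $v$ in total variation are $O(\epsilon^2\sum_j\mathcal E_j/R^{1/2})$, summing over modified sites. Hence $n\mathcal R$ changes by $O(\sum_j\mathcal E_j/R^{1/2})$.

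Where (8) fails, monotonicity gives $\int_{-R}^R|U-U^*|^2\gtrsim\delta^3R^3$. Consequently $\int_{-l}^l|U-U^*|^2\gtrsim\delta^3\mathcal E$. By (6), (9), (11) and (12), the log-likelihood increases by at least
$$(c\delta^3-CR^{-1/2})\sum_j\mathcal E_j-o_p(1/\epsilon).$$
Choose $R$ so that the coefficient is positive. Since $\hat H$ is a maximizer and $\mathcal E_j\ge1$, only $o_p(1/\epsilon)$ sites were modified. At least $\varrho N/4$ sites therefore satisfy (8) with high probability. ∎

**Lemma 7.** *Suppose $a^T\omega\not\equiv0$. There are constants $c_1,C_1>0$ and a data-dependent function $\hat\Sigma_1$ of the form $\dot\ell[0,u,v]$ such that, with high probability,*
$$\|\hat\Sigma_1\|_{\mathbb P}\le C_1,\qquad\langle a^T\tilde\ell,\hat\Sigma_1\rangle\le-c_1.\tag{14}$$
*Moreover, fix a smooth $\phi$, $\kappa>0$ and $z\in\mathbb R$, and put $\Sigma_0=\dot\ell[a,\phi\circ H_0]$ and $\hat\Sigma=\Sigma_0+\kappa\hat\Sigma_1$. With high probability there is a point of $(\Theta\times\mathcal H_n)\cap\mathcal N_{2K}$, with Euclidean part $\hat\theta+n^{-1/2}za$, whose likelihood $\hat p_z$ satisfies*
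$$\Lambda_n(\hat p_z)-\Lambda_n(\hat p)=-\frac{z^2}2\|\hat\Sigma\|_{\mathbb P}^2+o_p(1),\qquad\mathbb P\left|n^{1/2}\frac{\hat p_z-\hat p}{p_0}-z\hat\Sigma\right|=o_p(1).\tag{15}$$

*Proof.* Choose $\mathcal J$ on which $a^T\omega$ is bounded away from zero. Let $\zeta=\pm\varphi'$, with the sign opposite to that of $a^T\omega$ on $\mathcal J$. Using the sites of Lemma 6, define
$$\phi^*(y)=\sum_j\zeta\left(\frac{H_{10}^{-1}(y)-t_j}{R\epsilon}\right),\qquad v^*(t)=\int_{(0,t]}\phi^*\{\hat H_1(r-)\}\,d\hat u_2(r),$$
with $\phi^*=0$ beyond $H_{10}(\tau)$. The function $\phi^*$ is bounded and has Lipschitz constant $O(1/\epsilon)$.

Write $r=t_j+R\epsilon x$. For small $\delta$, (8) and monotonicity show that the $j$th summand of $\phi^*\{\hat H_1(r-)\}$ equals $\zeta(x)+O(\delta)$ for $|x|<3/4$ and vanishes elsewhere. On this range $\hat u_2$ has variation $O(R\epsilon)$. Integrating by parts, the site contributes
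$$R\epsilon\Big\{\int\zeta\varphi'+O(\delta)\Big\}$$
to $v^*$, and $O(R\epsilon)$ to its variation. Fix $\delta$ small. Continuity of $\omega$ and the lower bound on the number of sites give $\int a^T\omega\,dv^*\le-c_1$, while $\|v^*\|_{TV}\le C$.

Put $\hat\Sigma_1=\dot\ell[0,(\phi^*\circ\hat H_1,0),v^*]$. Since $\tilde\ell$ is orthogonal to every $\dot\ell[0,u]$, (14) follows.

Deform $(\hat\theta,\hat H)$ by (5), using $(\phi_1+\kappa\phi^*,\phi_2)$, and let $f(\lambda)=\Lambda_n(\hat p^\lambda)$. With high probability the deformation is feasible for $|\lambda|\le\lambda_n=c\epsilon$. Therefore $f'(0)=0$. Lemma 4(ii) gives $|f'''|\lesssim n$ on this range.

The deformed error is $\hat u+\lambda\dot u$, where $\dot u=((\phi_1+\kappa\phi^*)\circ\hat H_1,\phi_2\circ\hat H_2)$. Its area is $\hat v+\lambda\dot v+\lambda^2\ddot v$, where
$$d\dot v=\dot u_1(r-)\,d\hat u_2+\hat u_1(r-)\,d\dot u_2,\qquad d\ddot v=\dot u_1(r-)\,d\dot u_2.$$
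The functions $\phi_e\circ\hat H_e$ have uniformly bounded variation. Hence $\ddot v$ is bounded, and integration by parts gives $\|\dot v-\kappa v^*\|_\infty\lesssim\|\hat u\|_\infty$. It follows that $\dot\ell[a,\dot u,\dot v]=\hat\Sigma+o_p(1)$ uniformly in $O$.

Take a second difference in (6). The term $n\mathbb P_nA[u]$ is linear and cancels, leaving
$$f(\lambda_n)+f(-\lambda_n)-2f(0)=-n\lambda_n^2\|\hat\Sigma\|_{\mathbb P}^2+o_p(1/\epsilon).$$
The left side is $\lambda_n^2f''(0)+O(1)$, and $n\lambda_n^2\asymp1/\epsilon$. So $f''(0)/n=-\|\hat\Sigma\|_{\mathbb P}^2+o_p(1)$. Let $\hat p_z=\hat p^\lambda$ with $\lambda=n^{-1/2}z$. Taylor expansion gives the first part of (15). The second follows from (4), whose remainder is $O(\epsilon^2)=o(n^{-1/2})$ in $L_1(\mathbb P)$. ∎

Functions $\phi\circ H_0$ with smooth $\phi$ are dense in $\{u\in L_2(\mu)^2:u(0)=0\}$. Thus $\Sigma_0$ can be made arbitrarily close to $a^T\tilde\ell$ in $L_2(\mathbb P)$, without changing $c_1$ or $C_1$.

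### S.3. Proof of Theorem 1

Put $a=\tilde I^{-1}\xi$, and rescale $\xi$ so that $\xi^Ta=\|a^T\tilde\ell\|_{\mathbb P}^2=1$. Let $\psi$ be as in Lemma 3(iii). For a small $\alpha>0$, choose $\phi$ with $\|\Sigma_0-a^T\tilde\ell\|_{\mathbb P}\le\alpha^3$, and set
$$g=(1-\alpha)\Sigma_0+\alpha\psi,\qquad\kappa=\alpha c_1/C_1^2.$$
The function $g$ is bounded and conditionally centered. Since $\langle\psi,\Sigma_0\rangle=1$,
$$\langle g,\Sigma_0\rangle=1+O(\alpha^3),\qquad\|g\|_{\mathbb P}=1+O(\alpha^2).\tag{16}$$
Since $\langle\psi,\hat\Sigma_1\rangle=0$, (14) gives, with $c_2=c_1^2/C_1^2$,
$$\begin{aligned}2\langle g,\hat\Sigma\rangle-\|\hat\Sigma\|_{\mathbb P}^2&=2\langle g,\Sigma_0\rangle-\|\Sigma_0\|_{\mathbb P}^2-2\kappa\alpha\langle\Sigma_0,\hat\Sigma_1\rangle-\kappa^2\|\hat\Sigma_1\|_{\mathbb P}^2\\&\ge1+c_2\alpha^2-C\alpha^3.\end{aligned}\tag{17}$$
For bounded $f$, write $\mathcal T_f(p)=n^{1/2}\langle f,p/p_0-1\rangle$. Put $\vartheta=n^{1/2}\xi^T(\hat\theta-\theta_0)$.

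*Step 1.* We show that
$$\mathcal T_g(\hat p)=(1-\alpha)n^{1/2}\mathbb P_n\Sigma_0+\alpha\vartheta+o_p(1).\tag{18}$$
By (4) and Lemma 3(iii), $\mathcal T_\psi(\hat p)=\vartheta+o_p(1)$.

Let $\hat s=\dot{\hat p}/\hat p$ for the fixed deformation $(a,\phi)$. Maximality gives $\mathbb P_n\hat s=0$. Probabilities sum to one, so $\mathbb P(\hat s\hat p/p_0)=0$. Together these give $\mathcal T_{\hat s}(\hat p)=\mathbb G_n\hat s$.

By Lemmas 1 and 4, $\hat s$ lies in a small class and $\|\hat s-\Sigma_0\|_\infty=O_p(\epsilon^{2/3})$. Hence $\mathbb G_n\hat s=\mathbb G_n\Sigma_0+o_p(1)$, and
$$\mathcal T_{\hat s}(\hat p)-\mathcal T_{\Sigma_0}(\hat p)=O_p(n^{1/2}\epsilon^{5/3})=o_p(1).$$
This proves (18).

*Step 2.* We construct a second sample. Fix $z>0$. Let $\nu_\pm(\cdot\mid Z)$ be the laws on state sequences proportional to $g_\pm p_0$, defined arbitrarily if $g(\cdot,Z)=0$. Independently for each subject, keep $Z_i$ and, with probability $n^{-1/2}zg_-(O_i)$, replace the states by a draw from $\nu_+$.

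The new observations $O_i'$ are independent with law $(1+n^{-1/2}zg)\,d\mathbb P$. Their joint law is contiguous to the original one, so Lemmas 5–7 and (18) apply to them. Primes denote quantities computed from this sample. The two samples have the same $\mathcal H_n$.

Suppose $p$ has its parameter in $\mathcal N_{2K}$ and is chosen using only one of the samples. We claim that
$$\Lambda_n'(p)-\Lambda_n(p)=z\mathcal T_g(p)+o_p(1).\tag{19}$$
Let $f=\log(p/p_0)$. If $p$ depends on the first sample, the conditional mean of the left side given that sample is
$$zn^{1/2}\mathbb P_n\{g_-(\nu_+f-f)\}=zn^{1/2}\mathbb P(gf)+o_p(1),$$
by (F1) and $E(g_+\mid Z)=E(g_-\mid Z)$. The conditional variance is at most
$$Cn^{1/2}\mathbb P_n(f^2+\nu_+f^2)=O(n^{1/2}\epsilon^2)+o_p(1)=o_p(1).$$
Also $n^{1/2}\mathbb P(gf)=\mathcal T_g(p)+O(n^{1/2}\epsilon^2)$. This gives (19).

If $p$ depends on the second sample, condition on that sample. Subject $i$ was changed with conditional probability $zg_+(O_i')/\{n^{1/2}+zg_+(O_i')\}$, and the original states then have law $\nu_-$. The conditional mean is
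$$zn^{1/2}\mathbb P_n'\{g_+(f-\nu_-f)\}+O(\|f\|_\infty).$$
The same mean and variance estimates hold by contiguity, and (19) follows again.

*Step 3.* We compare the two estimates. Maximality gives
$$\Lambda_n'(\hat p')\ge\Lambda_n'(\hat p_z),\qquad\Lambda_n(\hat p)\ge\Lambda_n(\hat p'_{-z}).$$
Add these inequalities, apply (19) to $\hat p_z$ and $\hat p'_{-z}$, and then use (15). We obtain
$$\mathcal T_g(\hat p')-\mathcal T_g(\hat p)\ge\frac z2\sum_{\Sigma=\hat\Sigma,\,\hat\Sigma'}\big\{2\langle g,\Sigma\rangle-\|\Sigma\|_{\mathbb P}^2\big\}-o_p(1).$$
A mean and variance calculation gives $n^{1/2}(\mathbb P_n'-\mathbb P_n)\Sigma_0=z\langle g,\Sigma_0\rangle+o_p(1)$. Substituting (16)–(18) and dividing by $\alpha$ yields
$$\vartheta'-\vartheta\ge zD-o_p(1),\qquad D=1+c_2\alpha-C\alpha^2.\tag{20}$$
Here $C$ depends on neither $z$ nor $\alpha$. By (16), we can fix $\alpha$ so small that $D>\|g\|_{\mathbb P}$. Put $V_*=D^2/\|g\|_{\mathbb P}^2>1$.

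*Step 4.* Let $z>2x/D$. By (20), $\vartheta'>\vartheta+2x$ with high probability. Uniformly in $y$,
$$\Pr(|\vartheta-y|\le x)\le\Pr(\vartheta\le y+x)-\Pr(\vartheta'\le y+x)+o(1).$$
The difference on the right is at most the total variation distance between the laws of the two samples. Their log-likelihood ratio converges to $N(-z^2\|g\|_{\mathbb P}^2/2,\ z^2\|g\|_{\mathbb P}^2)$, so this distance tends to $\Pr\{|N(0,1)|\le z\|g\|_{\mathbb P}/2\}$. Letting $z$ decrease to $2x/D$ completes the proof. ∎

### S.4. Proof of Theorem 2

Take $\kappa=c_1/C_1^2$. By (14),
$$\|a^T\tilde\ell+\kappa\hat\Sigma_1\|_{\mathbb P}^2\le a^T\tilde Ia-c_1^2/C_1^2.$$
Choose $\Sigma_0$ so close to $a^T\tilde\ell$ that $\|\hat\Sigma\|_{\mathbb P}^2\le I_*:=a^T\tilde Ia-c_1^2/(2C_1^2)$ with high probability. Since $\mathrm{pl}_n(\hat\theta+n^{-1/2}za)\ge\Lambda_n(\hat p_z)$, the result follows from (15). ∎

### S.5. Proof of Theorem 3

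Fix $t\in(0,\tau)$ with $\Pr(T_0<t\le T_Q)>0$.

*Step 1.* We reduce the claim to one value of $\rho$. Near any $\rho\in(0,\infty)^2$, the functions $p_0$, $\ell_\theta$, $A_q$, $G$ and $B$ have holomorphic extensions in $\rho$, bounded uniformly in their other arguments. This is because the exponentials in (2) have modulus at most one when $\operatorname{Re}\rho_e>0$, and $p_0$ stays away from zero. The information operators are thus analytic, and they are invertible by Lemma 3.

The $\gamma_2$ block of $\tilde I^{-1}\omega(t)$ is therefore real analytic on $(0,\infty)^2$. It suffices to show that it is nonzero at one point.

*Step 2.* We choose a contrast. Put
$$\bar x=\frac{E(Xe^{\gamma_{20}^TX})}{E(e^{\gamma_{20}^TX})},\qquad\chi=\gamma_{10}^T(X-\bar x),\qquad\Upsilon=\rho_2\frac{\partial\log p_0}{\partial\rho_2}.$$
Then $\Upsilon$ is a baseline score, and $X\Upsilon$ is the score for $\gamma_2$. Let $\Pi$ be the projection of $\chi\Upsilon$ on the scores
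$$s=\dot\ell[(a_1,0,a_\sigma),(\rho_1g_1,\rho_2g_2)],$$
which form a closed space by Lemma 3. The residual $\chi\Upsilon-\Pi$ is a model score orthogonal to the scores for $H$, $\gamma_1$ and $\sigma^2$. It therefore equals $\xi^T\tilde I^{-1}\tilde\ell$ for some $\xi$ supported on the $\gamma_2$ block. We show that its inner product with $B(t)$ can be positive.

*Step 3.* We bound $\Pi$ for $\rho_2\le\rho_1\le1$. Write $|g|_T=\sum_q|g(T_q)|+\|g\|_1$ and $Y=|a_1|+|a_\sigma|+\|g_1\|$. In (2), and in the linear terms of Lemma 2, each transition $e$ that the observed path requires contributes a factor $\rho_e$. After these factors are removed, $p_0$ is bounded away from zero and has bounded derivatives in $\rho$. Consequently
$$|s|\lesssim|a_1|+|a_\sigma|+|g|_T,\qquad\Upsilon=1(S_Q=3)+O(\rho_2),\qquad E(|\Upsilon|\mid Z)\lesssim\rho_2.$$

Let $s_2=\dot\ell[0,(0,\rho_2g_2)]$. There are three cases.

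- If $S_Q\ne3$, then $s_2=O(\rho_2|g_2|_T)$.
- The event $\{S_0=1,S_Q=3\}$ has conditional probability $O(\rho_1\rho_2)$.
- If $S_0=2$ and the transition occurs in a given visit interval, with increments $\Delta$ over that interval, then
$$p_0=\rho_2e^{\gamma_{20}^TX+\sigma_0^2/2}\Delta H_{20}\{1+O(\rho_2)\},\qquad s_2=\Delta g_2/\Delta H_{20}+O(\rho_2|g_2|_T).$$

In the third case, the leading contribution to $\langle\chi\Upsilon,s_2\rangle$ vanishes, by independence and $E(\chi e^{\gamma_{20}^TX})=0$. Thus
$$|\langle\chi\Upsilon,s\rangle|\lesssim\rho_2Y+\rho_1\rho_2\|g_2\|.\tag{21}$$

By the proof of Lemma 3, subjects with $S_0=1$ contribute at least $c(\rho_1)Y^2$ to $\|s\|_{\mathbb P}^2$, where $c(\rho_1)\in(0,1]$ does not depend on $\rho_2$. That proof also gives $\sum_qE\{g_2(T_q)-g_2(T_{q-1})\}^2\gtrsim\|g_2\|^2$. So, for small $\rho_2$, the third case contributes at least $\rho_2(c\|g_2\|^2-Ca_\sigma^2)$.

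Take $\rho_2=\rho_1^2c(\rho_1)$ and let $\rho_1\to0$. Then
$$\|s\|_{\mathbb P}^2\gtrsim c(\rho_1)Y^2+\rho_2\|g_2\|^2.$$
For $s=\Pi$ we have $\|s\|_{\mathbb P}^2=\langle\chi\Upsilon,s\rangle$, so (21) gives $Y+\|g_2\|=O(\rho_1)$. Since $p_0B(t)$ is bounded uniformly in $\rho$, it follows that $\langle\Pi,B(t)\rangle\to0$.

*Step 4.* As $\rho\to0$, the transition matrices in the definition of $B(t)$ tend to the identity. Therefore
$$\langle\chi\Upsilon,B(t)\rangle\to\Pr(S_0=1)\Pr(T_0<t\le T_Q)\,e^{2\sigma_0^2}\,E\{\chi e^{(\gamma_{10}+\gamma_{20})^TX}\}.$$
Under the law of $X$ tilted by $e^{\gamma_{20}^TX}$, the variable $\chi$ is centered and nonconstant, so $E(\chi e^\chi)>0$. The limit is thus positive. ∎

### S.6. Proof of Theorem 4

Put $\bar u=H_0-\bar H$. Lemma 5 and the projection property give $\|\bar u\|=O_p(m^{-1/3})$. Since $\|\bar u'''\|_\infty\lesssim\log n$, the interpolation inequalities for derivatives give
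$$\|\bar u'\|_{L_2[0,\tau]}=O_p(m^{-2/9}\log n),\qquad\|\bar u'\|_\infty=o_p(1).$$
Lemma 2 therefore applies with center $(\bar\theta,\bar H)$, and its coefficients converge uniformly to those at the truth. The area term and the remainder have $L_2$ norm $O_p(m^{-5/9}\log n)=o_p(n^{-1/2})$. Approximating $\bar u$ by a step function $u_n$ on the $k=\lceil n^{1/2}\rceil$ subintervals adds an error $o_p(n^{-1/2})$. Hence
$$\|p_0/\bar p-1-\bar\ell[\theta_0-\bar\theta,u_n]\|_{\mathbb P}=o_p(n^{-1/2}).\tag{22}$$

Let $\langle f,g\rangle_n$ be the average of $\bar E(fg\mid Z_i)$ over $i>m$. The scores used in Section 3.5 form a space of dimension $O(k)$. On this space $\|f\|_\infty^2\lesssim k\|f\|_{\mathbb P}^2$, by (3) and Lemma 3(i). Because $k\log k=o(n)$, the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) shows that $\langle f,f\rangle_n/\|f\|_{\mathbb P}^2\to1$ in probability, uniformly on this space.

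Fix $\xi$, and let $\psi_n$ be the element of this space with $\langle\psi_n,\bar\ell[a,u]\rangle_n=\xi^Ta$. The normal equations show that $\xi^T\check a$ is the average of $\psi_n(O_i)$ over $i>m$. The step functions become dense in the space of baseline directions, so
$$\langle\psi_n,\psi_n\rangle_n=\sup_{a,u}\frac{(\xi^Ta)^2}{\langle\bar\ell[a,u],\bar\ell[a,u]\rangle_n}\to\xi^T\tilde I^{-1}\xi$$
in probability. In particular, $\|\psi_n\|_\infty=O_p(k^{1/2})=o_p(n^{1/2})$.

Condition on the first $m$ subjects and on all $Z_i$. By (22) and the Cauchy–Schwarz inequality, the conditional mean of $\xi^T\check a$ is
$$\langle\psi_n,p_0/\bar p-1\rangle_n=\xi^T(\theta_0-\bar\theta)+o_p(n^{-1/2}).$$
Since $p_0/\bar p\to1$ uniformly, $n$ times its conditional variance tends to $\xi^T\tilde I^{-1}\xi$. The Lindeberg theorem and the Cramér–Wold device complete the proof. ∎
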